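# Online tropical support vector machines and a quasi-polynomial tropical cutting-plane method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic cutting-plane method for tropical convexity. It needs only a separation oracle, which reveals one violated inequality chosen by an adversary. It searches the integer points of Hilbert seminorm at most $R$ in dimension $d$ with $d^{O(\log d)}\log R$ queries, in time $d^{O(\log d)}(\log R)^{O(1)}$. To our knowledge, earlier methods in this model are pseudo-polynomial or exponential in $d$. We use it to train tropical support vector machines online. Suppose that a multiclass stream of points of seminorm at most $\Delta$ is tropically separable with margin $\nu\le\Delta$, and that $\Delta$ and $\nu$ are known. For any $0<\eta<\nu$, the learner maintains a tropical hyperplane that classifies all but $d^{O(\log d)}\log(2\Delta/\eta)$ points on arrival with margin $\nu-\eta$, in quasi-polynomial total update time. A variant makes polynomially many errors in subexponential time.

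## 1. Introduction

**Motivation and context.** A classical linear classifier can be trained from counterexamples alone. The perceptron makes a number of errors polynomial in the inverse margin. Cutting-plane methods make this dependence logarithmic, in polynomial time (Maass and Turán [10]). The same methods optimize over convex sets known only through a separation oracle (Grötschel, Lovász and Schrijver [8]). We look for tropical counterparts of both facts.

Tropical support vector machines (SVMs) were introduced by Gärtner and Jaggi [6] and applied to phylogenomics by Tang, Wang and Yoshida [14]. Allamigeon, Gaubert, Boïté and Molfessis [2] relate their margin to the spectral radius of a Shapley operator, building on the correspondence between tropical polyhedra and mean payoff games [1]. Their training algorithm is pseudo-polynomial, and each iteration reads the whole dataset.

In 2026, quasi-polynomial algorithms were found for mean payoff games [12] and for sup-norm contractions [13]. OpenAI's recursive price search then solved mean payoff games in strongly polynomial time; we follow its presentation by Comin [5]. These results apply when the operator can be evaluated. An online learner cannot evaluate it, because it depends on data not yet seen.

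**The online tropical classification problem.** Let $d\ge2$ and $[d]=\{1,\dots,d\}$. We write $\max(x)$ for the largest entry of a vector, and $\|x\|_H=\max(x)-\min(x)$ for Hilbert's seminorm. A scalar added to a vector is added to every entry. Logarithms are in base 2.

A *tropical classifier* consists of an apex $a\in\mathbb R^d$ and a map $\sigma$ assigning a class to each sector $i\in[d]$. Following [2], it classifies a point $x\in\mathbb R^d$ of class $c$ *with margin* $\nu>0$ if

$$x_i-a_i\le\max(x-a)-\nu\qquad\text{whenever }\sigma(i)\ne c. \tag{1.1}$$

Labelled points arrive in an adversarial order, and the learner commits to a classifier before each one. Some unknown classifier satisfies (1.1) on the entire stream. We want few errors and fast updates.

We will reduce this task to a search for a hidden point of $\{0,\dots,R\}^d$, where $R$ measures the size of the data relative to the margin. Two standard approaches apply. Value iteration, one coordinate at a time, needs up to $dR$ steps. Alternatively, one can query a point whose sectors split the remaining candidates evenly [4]. This is the halving method [9], which Chen, Li and Yannakakis [3] used for contractions. It needs $O(d^2\log R)$ steps, but its direct implementation takes time exponential in $d$; see [7] for the hardness of related counting problems.

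**Contribution.** We solve the search problem with $d^{O(\log d)}\log R$ queries in quasi-polynomial time (Theorem 2). For any fixed $\varepsilon\in(0,1]$, we can instead use polynomially many queries and time $(d\log R)^{O(d^\varepsilon)}$. This gives a reduction from tropical optimization over bounded integer points to separation (Corollary 3). It also gives an online multiclass SVM for bounded separable data (Theorem 8), which does not need to know the classes of the sectors in advance.

We borrow three ideas from the price search [5, Section 4]: a market of weighted experts holding a few coordinates each, a recursion that raises a threshold to a pivot coordinate, and the lending of weight to recursive calls. The new ingredient is a recursion that needs only one coordinate of feedback. Each call receives a price floor. An answer above the floor removes weight from the market, while repeated answers at the floor certify a coordinate for the parent call.

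## 2. Shapley operators and separation oracles

Let $\mathbb R_{\max}=\mathbb R\cup\{-\infty\}$, and let $\bot$ be the vector with all entries $-\infty$. For $u,y\in\mathbb R^d$, we call an index $i$ a *cut at $y$ for $u$* if

$$u_i-y_i<\max(u-y). \tag{2.1}$$

Thus $u$ lies outside the closed $i$-th sector of apex $y$. This condition is unchanged when a constant is added to $u$.

A *separation oracle* for a set $\mathcal V\subset\mathbb R^d$ receives a point $y$. It either confirms that $y\in\mathcal V$ or returns an index that is a cut at $y$ for every $u\in\mathcal V$. A single violated constraint supplies such an index, as the next lemma shows. Recall that a Shapley operator is order-preserving and commutes with the addition of constants.

**Lemma 1.** *Let $u,y\in\mathbb R^d$.*

*(a) If $T$ is a Shapley operator, $u\le T(u)$ and $y_i>T(y)_i$, then $i$ is a cut at $y$ for $u$.*

*(b) Let $\varphi(x)=\max(\alpha+x)-\max(\beta+x)$, where $\alpha,\beta\in\mathbb R_{\max}^d\setminus\{\bot\}$. If $\varphi(u)<\varphi(y)$, then every index $i$ maximizing $\alpha_i+y_i$ is a cut at $y$ for $u$.*

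*Proof.* Put $t=\max(u-y)$, so that $u\le y+t$. In case (a), $u_i\le T(u)_i\le T(y)_i+t<y_i+t$. In case (b),

$$\alpha_i+u_i\le\varphi(u)+\max(\beta+u)<\varphi(y)+\max(\beta+y)+t=\alpha_i+y_i+t.\qquad\square$$

Part (b) covers a tropical linear inequality $\varphi\le0$ that holds at $u$ and fails at $y$.

A *strategy* is an algorithm that submits points of $\mathbb Z^d$, called queries, and receives an arbitrary index in answer to each. A vector $u$ *survives* if every answer is a cut for $u$ at the corresponding query. The strategy is *complete for range $R$* if, whatever the answers, it halts and no $u\in\mathbb Z^d$ with $\|u\|_H\le R$ survives.

**Theorem 2.** *For all integers $d,R\ge2$, there are deterministic strategies, complete for range $R$, that use:*

*(i) $d^{O(\log d)}\log R$ queries and $d^{O(\log d)}(\log R)^{O(1)}$ bit operations;*

*(ii) for any given $\varepsilon\in(0,1]$, $(d\log R)^{O(1/\varepsilon)}$ queries and $(d\log R)^{O(1/\varepsilon+d^\varepsilon)}$ bit operations.*

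We prove the query bounds in Sections 3–5 and the time bounds in Appendix A.

**Corollary 3.** *Suppose that we have a separation oracle for $\mathcal V$, and that $\mathcal V$ contains an integer point of seminorm at most $R$. Let $\varphi$ be as in Lemma 1(b). Within either pair of bounds of Theorem 2, with one oracle call and at most one evaluation of $\varphi$ per query, we can find $y\in\mathcal V\cap\mathbb Z^d$ such that*

$$\varphi(y)\le\min\{\varphi(u):u\in\mathcal V\cap\mathbb Z^d,\ \|u\|_H\le R\}.$$

*Proof.* Run a complete strategy. If the oracle returns a cut, use it as the answer. Otherwise record the query $y$, and answer with an index maximizing $\alpha+y$. A minimizer $u$ of the right-hand side does not survive. The answer that is not a cut for $u$ must occur at a recorded point $y$, and Lemma 1(b) then gives $\varphi(y)\le\varphi(u)$. Return the best recorded point. $\square$

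**Why not use the polynomial algorithm for games?** The price search takes a sign at every coordinate, and needs the sign to be correct where the error is largest. A separation oracle names one coordinate, which need not be that one, and it says nothing about the others. We know of no efficient simulation of the first kind of feedback by the second.

## 3. A market of sparse tropical vectors

A cut only says that one entry of $u-y$ exceeds the $i$-th. Our recursion will produce an index whose entry is either negative or exceeded by a fixed fraction of the relevant entries. A few sampled coordinates usually witness this stronger property, so it suffices to keep weights on sparse vectors.

Fix an integer $b\ge2$, and set

$$\kappa=4b^2,\qquad\lambda=\frac1{40d^2}.$$

An *expert* is a vector $e\in(\mathbb Z\cup\{-\infty\})^d$ with at most $\kappa$ finite entries. A *market* is a finite family of experts with positive weights $w(e)$, of total weight $W$.

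### 3.1. Prices

For a price vector $y\in\mathbb Z^d$, we define three quantities:

- $B(y)$ is the weight of the *bidders*, the experts with $\max(e-y)>0$;
- $M_i(y)$ is the weight of the experts with $e_i\ge y_i$;
- $L_i(y)$ is the weight of the experts with $e_i\ge y_i$ and $e_i-y_i=\max(e-y)$.

**Proposition 4.** *For every floor $z\in\mathbb Z^d$, there is an integer vector $y\ge z$ such that*

$$B(y)\le3d\lambda W, \tag{3.1}$$

$$L_i(y)\ge\lambda W+\frac{M_i(y)}{2\kappa}\qquad\text{whenever }y_i>z_i. \tag{3.2}$$

*Proof.* Normalize $W=1$. Let $m_i(v)$ be the weight of the experts with $e_i>v_i$. Starting with $v=z$, choose a minimizer $y$ of

$$F_v(y)=\sum_e w(e)\max\bigl(0,\max(e-y)\bigr)+\sum_i\Bigl(\lambda+\frac{m_i(v)}{2\kappa}\Bigr)y_i \tag{3.3}$$

over the integer vectors $y\ge v$. One exists because the linear coefficients are positive. Stop if $\sum_i(m_i(v)-m_i(y))\le\lambda$. Otherwise replace $v$ by $y$ and repeat. Since $0\le\sum_i m_i\le\kappa$, there are at most $\kappa/\lambda+1$ rounds.

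In the last round, compare $y$ with $y+1$. The first sum in (3.3) decreases by $B(y)$, so

$$B(y)\le d\lambda+\frac{\sum_i m_i(v)}{2\kappa}\le d\lambda+\frac{\lambda+\kappa B(y)}{2\kappa}.$$

Here we used $\sum_i m_i(y)\le\kappa B(y)$. This proves (3.1).

Now suppose that $y_i>z_i$. Consider the last round that increased coordinate $i$, and say that it went from $v$ to $y'$. Decreasing $y'_i$ by one is feasible in that round, and increases the first sum in (3.3) by exactly $L_i(y')$. Hence

$$L_i(y')\ge\lambda+\frac{m_i(v)}{2\kappa}\ge\lambda+\frac{M_i(y')}{2\kappa}.$$

Later rounds increase only other coordinates. They leave $M_i$ unchanged and cannot decrease $L_i$. This proves (3.2). $\square$

### 3.2. Weight updates

A *probe* is a pair $(y,i)$, where $y$ is given by Proposition 4 and $i$ is an index. We update the weights as follows.

- **Raised probe, $y_i>z_i$.** Halve the weights counted in $L_i(y)$. Multiply the other weights counted in $M_i(y)$ by $1+1/(4\kappa)$. Then multiply all weights by $1+\lambda/2$.
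- **Floor probe, $y_i=z_i$.** Double the weights of the bidders. Then multiply all weights by $1-3d\lambda$.

Neither update increases the total weight. Indeed, before the common factor is applied, the total is at most $(1-\lambda/2)W$ in the first case, by (3.2), and at most $(1+3d\lambda)W$ in the second, by (3.1).

Next we follow the experts that agree with a hidden vector. Let $k\ge1$, and let $u\in\mathbb Z^d$ be such that $A=\{l:u_l>z_l\}$ has at most $k$ elements. Let $J$ be a uniformly random subset of $A$ of size $\min(\kappa,|A|)$. Write $u_J$ for the vector equal to $u$ on $J$ and to $-\infty$ elsewhere. The *gain* of a probe is the expected logarithm of the factor that the update applies to $u_J$. This randomness is used only in the analysis.

Put $k'=\lceil k/b\rceil-1$. Given a probe $(y,i)$, let $t$ be the least nonnegative integer such that

$$\#\{l:u_l-t>y_l\}\le k'. \tag{3.4}$$

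We call the probe *sound for $u$* if $u_i-t<y_i$.

**Lemma 5.** *A sound raised probe has gain at least $\lambda/2$. Every floor probe has gain at least $-5d\lambda$. A sound floor probe with $u_i\ge z_i$ has gain at least $1/2-5d\lambda$.*

*Proof.* The common factors contribute $\log(1+\lambda/2)\ge\lambda/2$ and $\log(1-3d\lambda)\ge-5d\lambda$, respectively. This already proves the second assertion. It also proves the first when $u_i<y_i$, since then no $u_J$ is counted in $M_i(y)$.

In the remaining cases, $0\le u_i-y_i<t$. Let $H=\{l:u_l-y_l\ge t\}$. Then $H\subset A$ and $i\notin H$. The minimality of $t$ gives $|H|\ge k'+1\ge|A|/b$.

Consider a raised probe, so that $i\in A$. Apart from the common factor, only the experts $u_J$ with $i\in J$ are affected. Given $i\in J$, the probability that $J$ misses $H$ is zero if $|A|\le\kappa$. Otherwise it is at most

$$(1-1/b)^{\kappa-1}\le\exp(1/2-4b)\le\frac1{8\kappa}.$$

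If $J$ meets $H$, the additional factor is $1+1/(4\kappa)$, whose logarithm is at least $1/(4\kappa)$. In all cases it is at least $1/2$. Its conditional expected logarithm is therefore at least $\frac12\cdot\frac1{4\kappa}-\frac1{8\kappa}=0$.

Consider a floor probe. The set $J$ meets $H$ with probability at least $1-(1-1/b)^\kappa\ge1/2$. In that event $u_J$ is a bidder, and its weight is doubled. $\square$

## 4. The recursive cutting-plane method

Let $\Lambda=\kappa\lceil\log(dR+1)\rceil$. The market created in line 2 below has at most $(dR+1)^\kappa\le2^\Lambda$ experts, including $\bot$.

**Algorithm 1.** $\mathrm{Cut}(k,z)$

```
1: if k = 0, submit the query z and return the answer
2: give weight 1 to every expert whose finite entries satisfy z_l < e_l ≤ z_l + R
3: set n_1, ..., n_d to 0
4: repeat
5:     compute y ≥ z as in Proposition 4
6:     i := Cut(⌈k/b⌉ − 1, y)
7:     update the weights for the probe (y, i)
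8:     if y_i = z_i, increase n_i by 1
9: until n_i = 3Λ
10: return i
```

**Proposition 6.** *Whatever the answers, a call $\mathrm{Cut}(k,z)$ executes its loop at most $112d^2\Lambda$ times. Suppose that $u\in\mathbb Z^d$ survives the queries made during the call, satisfies $u\le z+R$, and exceeds $z$ in at most $k$ coordinates. Then the returned index satisfies $u_i<z_i$.*

*Proof.* No weight ever exceeds $2^\Lambda$, because the total never increases. There are at most $3d\Lambda$ floor probes. Together they lower the logarithm of any weight by at most

$$3d\Lambda\cdot5d\lambda=3\Lambda/8.$$

Each raised probe increases the logarithm of $w(\bot)$ by at least $\lambda/2$. Hence there are at most $(2/\lambda)(11\Lambda/8)=110d^2\Lambda$ raised probes, which gives the first assertion.

We prove the second by induction on $k$. If $k=0$, then (2.1) gives $u_i-z_i<\max(u-z)\le0$.

Let $k\ge1$, and consider a probe $(y,i)$, with $t$ as in (3.4). The vector $u-t$ survives, is at most $y+R$, and exceeds $y$ in at most $k'$ coordinates. By induction, $u_i-t<y_i$. Thus every probe is sound.

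All the vectors $u_J$ belong to the market. If the returned index satisfied $u_i\ge z_i$, Lemma 5 would give a total gain of at least

$$\frac{3\Lambda}2-\frac{3\Lambda}8>\Lambda.$$

Some $u_J$ would then have weight greater than $2^\Lambda$, which is impossible. $\square$

The call $\mathrm{Cut}(d,0)$ is a complete strategy. Indeed, a surviving integer vector with $\|u\|_H\le R$ could be translated so that $0\le u\le R$, and Proposition 6 would give $u_i<0$.

**Complexity.** Since $k'<k/b$, the recursion has depth at most $D=\lceil\log_b d\rceil$. It makes at most $(112d^2\Lambda)^D$ queries. Taking $b=\lceil d^{\varepsilon/4}\rceil$ gives $D\le\lceil4/\varepsilon\rceil$ and $\kappa^2=O(d^\varepsilon)$. This proves the query bound of Theorem 2(ii).

## 5. Sharing weights between calls

With $b=2$, Algorithm 1 makes $(d\log R)^{O(\log d)}$ queries. It pays a factor $\log R$ at every level because every call starts a new market. We now let all calls share their weights.

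Fix $b=2$, $\kappa=16$ and $D=\lceil\log d\rceil$. A call at depth $j$ has a history of floors

$$0=z^0\le z^1\le\dots\le z^j=z.$$

An *anchored expert* is a triple $(h,p,f)$, where $0\le h\le D$, $p\in[d]$, and $f$ is an expert with finite entries in $[-R,R]$. At depth $j$ it acts as the expert $f+z^h_p$ if $h\le j$, and as $\bot$ otherwise. The number $E$ of anchored experts satisfies $\log E=O(\log(dR))$. Set

$$N=(D+1)d(d+1)^\kappa,\qquad\chi=\frac\lambda{16},\qquad\gamma=\frac\chi N,\qquad G=\Bigl\lceil\frac4\gamma+\log\frac1\chi\Bigr\rceil.$$

Then $G=d^{O(1)}$, independently of $R$.

We change Algorithm 1 in three ways.

1. A call receives weights on the anchored experts, and returns its final weights together with its index. A call with $k=0$ leaves them unchanged.
2. At each probe, the child receives a copy of the current weights $w$ and returns weights $w'$. Let $\widetilde w$ be the result of updating $w$ as in Section 3.2. The new weights are $(1-\chi)\widetilde w+\chi w'$.
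3. The call returns $i$ when $n_i$ reaches $8G$. It also stops after $16G/\lambda$ raised probes, and then returns index 1.

By induction, the total weight never increases. A call makes at most $8dG+16G/\lambda=d^{O(1)}$ probes.

Suppose that $u\in\mathbb Z^d$, with $\|u\|_H\le R$, survives the whole run. Call $(h,p,f)$ *faithful* if each finite entry of $f$ satisfies $f_l=u_l-u_p$. There are at most $N$ faithful experts. A call is *profitable* if it multiplies the weight of some faithful expert by at least $2^G$.

**Proposition 7.** *Consider a call at depth $j$ with parameters $k,z$. Let $h\le j$ and $p\in[d]$, and suppose that $\widehat u=u-u_p+z^h_p$ exceeds $z$ in at most $k$ coordinates. Then the call is profitable, or its returned index satisfies $\widehat u_i<z_i$.*

*Proof.* We use induction on $k$. The case $k=0$ is as before. For $k\ge1$, apply the definitions of Section 3.2 to $\widehat u$. The faithful expert $e_J=(h,p,(u-u_p)_J)$ acts as $\widehat u_J$.

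At a probe $(y,i)$, the vector $\widehat u-t$ has the form required for the child. This is clear if $t=0$. If $t>0$, minimality in (3.4) gives a coordinate $q$ with $\widehat u_q-y_q=t$. Then $\widehat u-t=u-u_q+y_q$, and $y$ is the child's floor $z^{j+1}$. By induction, every probe is sound or has a profitable child.

Consider the potential

$$\Psi=\mathbb E_J\log w(e_J)+\gamma\sum_{e\text{ faithful}}\log w(e).$$

A probe multiplies every weight by at least $1/4$. The second term therefore falls by at most $2\gamma N=\lambda/8$. Also, $\log(1-\chi)\ge-\lambda/8$. So a probe changes $\Psi$ by at least its gain minus $\lambda/4$.

If the child is profitable, the logarithm of one faithful weight rises by at least $G+\log\chi\ge4/\gamma$. In that case $\Psi$ rises by at least $4-2-\lambda/8\ge1$.

Combining these observations with Lemma 5, the change in $\Psi$ is at least:

- $\lambda/4$ at a raised probe;
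- $-6d\lambda$ at a floor probe;
- $1/2-6d\lambda$ at a floor probe with $\widehat u_i\ge z_i$.

Suppose that the returned index satisfies $\widehat u_i\ge z_i$. The call has then made either $16G/\lambda$ raised probes or $8G$ probes of the third kind. It has made at most $8dG$ floor probes in all. Hence $\Psi$ has risen by at least

$$4G-8dG\cdot6d\lambda\ge2G.$$

The potential is a nonnegative combination of logarithms of faithful weights, with coefficients summing to at most $1+\chi\le2$. One of these logarithms has therefore risen by at least $G$. $\square$

*Proof of the query bound in Theorem 2(i).* Start with unit weights. Repeat the following step $\lceil\log E\rceil+1$ times: run the modified call with $k=d$ and $z=0$ on a copy of $w$, and replace $w$ by its average with the returned weights.

Suppose that $u$ survives. Apply Proposition 7 with $h=0$ and with $p$ minimizing $u_p$. Then $\widehat u\ge0$, so every root call is profitable. Each repetition increases the sum of the logarithms of the faithful weights by at least $G-N\ge N$. This sum starts at zero and never exceeds $N\log E$, a contradiction.

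The strategy is therefore complete. It makes $(d^{O(1)})^D\cdot O(\log(dR))=d^{O(\log d)}\log R$ queries. $\square$

## 6. Online multiclass classification

Fix $0<\eta<\nu\le\Delta$. We call a coordinate $i$ *active* for a point $x$ at an apex $a$ if

$$x_i-a_i>\max(x-a)-(\nu-\eta).$$

A classifier has margin $\nu-\eta$ on $x$ exactly when it assigns the class of $x$ to every active coordinate. Any other outcome is a *margin error*. In particular, every misclassification is a margin error.

**Algorithm 2.** Online tropical SVM

```
1: start a complete strategy for range R = ⌈2Δ/η⌉
2: for each query y of the strategy
3:     set a := −ηy and erase all marks
4:     repeat
5:         let σ(i) be the mark of i, or class 1 if i is unmarked
6:         classify the next point x with (a, σ), and receive its class c
7:         on a margin error, mark every active coordinate with c
8:     until some coordinate i has two different marks
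9:     answer the query with i
```

**Theorem 8.** *Let $0<\eta<\nu\le\Delta$ be given. Suppose that every point of the stream satisfies $\|x\|_H\le\Delta$, and that some tropical classifier classifies the whole stream with margin $\nu$. With the strategy of Theorem 2(i), Algorithm 2 makes at most*

$$d^{O(\log d)}\log(2\Delta/\eta)$$

*margin errors. It uses $O(d)$ arithmetic operations per point, and $d^{O(\log d)}(\log(2\Delta/\eta))^{O(1)}$ further bit operations in total.*

*With the strategy of Theorem 2(ii), it makes $(d\log(2\Delta/\eta))^{O(1/\varepsilon)}$ margin errors and uses $(d\log(2\Delta/\eta))^{O(1/\varepsilon+d^\varepsilon)}$ further bit operations.*

*Proof.* Let $(a^*,\sigma^*)$ be the target classifier, normalized so that $\min(a^*)=a^*_p=0$. For every point of the stream and every $i$,

$$x_i-(\Delta+\nu)\le x_p-\nu\le\max(x-a^*)-\nu.$$

We may therefore lower every entry of $a^*$ above $\Delta+\nu$ to that value without affecting (1.1). Thus $0\le a^*\le2\Delta$.

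Put $u=-\lfloor a^*/\eta\rfloor$ and $\widetilde a=-\eta u$. Then $\|u\|_H\le R$. The entries of $a^*-\widetilde a$ lie in $[0,\eta)$, so $(\widetilde a,\sigma^*)$ has margin $\nu-\eta$ on the stream.

We claim that $u$ survives. Let $i$ maximize $u-y=(a-\widetilde a)/\eta$. If $i$ is active for $x$, then

$$x_i-\widetilde a_i>\max(x-a)+\max(a-\widetilde a)-(\nu-\eta)\ge\max(x-\widetilde a)-(\nu-\eta).$$

By (1.1), the class of $x$ is $\sigma^*(i)$. Such a coordinate never receives two different marks. Hence every answer in line 9 is a cut for $u$, and the complete strategy never halts.

During one query, each margin error either marks a previously unmarked coordinate or ends the inner loop. There are thus at most $d+1$ margin errors per query. The bounds follow from Theorem 2. $\square$

**Remark 9.** The logarithmic dependence on $\Delta/\nu$ is necessary. Assume $\nu\le\Delta/4$. Give sector $d$ one class and all other sectors a second class. Let $a^*_d=0$ and $a^*_i\in2\nu\mathbb Z\cap[0,\Delta/2]$ for $i<d$. Consider a point with $x_d=0$, with $x_i$ an odd multiple of $\nu$ in $[0,\Delta/2]$, and with all other entries $-\nu$. It has margin $\nu$, and its class reveals only whether $x_i>a^*_i$. Adversarial bisection on each coordinate forces any deterministic learner to make $(d-1)\lfloor\log(\Delta/(4\nu))\rfloor$ errors.

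**Remark 10.** Suppose that $m$ points of the stream violate the assumptions of Theorem 8. Restart Algorithm 2 whenever its strategy halts. Each completed run must contain one of these points, so the error bound is multiplied by at most $m+1$.

## 7. Concluding remarks

One adversarial counterexample at a time is enough to train a tropical SVM on bounded separable data in quasi-polynomial time. We have not obtained polynomial time, and the exponents are too large for practical use. The method also gives no improvement for explicitly listed mean payoff games.

The remaining loss is a factor polynomial in $d$ at each level of the recursion: the adversary can name every raised coordinate before it names one at the floor. Whether this cost can be shared between levels remains open.

## References

[1] M. Akian, S. Gaubert and A. Guterman. Tropical polyhedra are equivalent to mean payoff games. *International Journal of Algebra and Computation*, 22(1):1250001, 2012.

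[2] X. Allamigeon, S. Gaubert, S. Boïté and T. Molfessis. Tropical support vector machines and mean payoff games. Manuscript.

[3] X. Chen, Y. Li and M. Yannakakis. Computing a fixed point of contraction maps in polynomial queries. In *Proceedings of STOC*, 2024.

[4] A. Comăneci and M. Joswig. Tropical medians by transportation. arXiv:2205.00036.

[5] C. Comin. Explicit strongly polynomial bounds for mean-payoff and parity games. arXiv:2612.09645, 2026.

[6] B. Gärtner and M. Jaggi. Tropical support vector machines. Technical report ACS-TR-362502-01.

[7] S. Gaubert and M. MacCaig. Approximating the volume of tropical polytopes is difficult. arXiv:1706.06467.

[8] M. Grötschel, L. Lovász and A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica*, 1:169–197, 1981.

[9] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

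[10] W. Maass and G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, volume 1. MIT Press, 1994.

[11] K. Murota. *Discrete Convex Analysis*. SIAM, 2003.

[12] OpenAI. Deterministic quasipolynomial-time mean-payoff games. Preprint, github.com/openai/math, 2026.

[13] A. Soleymani and G. Farina. A quasipolynomial algorithm for $\ell_\infty$ contractions. arXiv:2610.30122, 2026.

[14] X. Tang, H. Wang and R. Yoshida. Tropical support vector machine and its applications to phylogenomics. *Algebraic Statistics*, 14(2):133–165, 2023.

## Appendix A. Computing prices without listing the experts

There are too many experts to list when $R$ is large. We show that, after $n$ probes, the next price can be computed in

$$\bigl((n+2)\,d\,\kappa\log R\bigr)^{O(\kappa^2)} \tag{A.1}$$

bit operations. In Section 4, $n$ counts the probes of the current call. In Section 5, it counts all probes so far.

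By (3.2), a raised price is at most some finite entry of an expert. All floors and prices therefore lie in $[0,(D+1)R]^d$.

**Representing the weights.** Group the experts by their set of finite coordinates and, in Section 5, by their anchor $(h,p)$. There are $d^{O(\kappa)}$ groups. Denote the finite entries within a group by $f_1,\dots,f_s$, where $s\le\kappa$.

The factor applied at a probe depends only on how each form $f_i$ or $f_i-f_l$ compares with one integer determined by that probe. There are at most $\kappa^2$ such forms. Each group thus splits into at most $(2n+1)^{\kappa^2}$ cells on which the weight is constant. Each cell is described by integer bounds on coordinates and on their differences.

The updates multiply weights by fixed rationals and take convex combinations with fixed coefficients. The weights therefore have a common denominator of $O((n+1)\log(d\kappa))$ bits, and they are bounded by the initial total weight.

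**Evaluating the sums.** To compute $m_i(v)$ and $F_v(y)$, refine the cells by the comparisons with $v$ and $y$. The summands are then affine on every cell.

We sum a polynomial over the integer points of a cell by eliminating one variable at a time. The last variable ranges between a maximum of at most $s$ lower bounds and a minimum of at most $s$ upper bounds. Each bound is a constant, or another variable plus a constant. Split into at most $s^2$ cases according to the bounds attained, breaking ties by index, and require the interval to be nonempty.

Every case is a cell of the same kind in the remaining variables. Summing over the interval gives a polynomial of degree at most one higher. The whole elimination takes $\kappa^{O(\kappa)}$ arithmetic operations on numbers of polynomial length.

**Minimizing $F_v$.** A function on an integer box is $L^\natural$-convex if

$$g(y)+g(y')\ge g\Bigl(\Bigl\lceil\frac{y+y'}2\Bigr\rceil\Bigr)+g\Bigl(\Bigl\lfloor\frac{y+y'}2\Bigr\rfloor\Bigr)$$

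for all $y,y'$. Such a function can be minimized from an evaluation oracle in time polynomial in the dimension, the logarithm of the side lengths, and the bit length of its values [11, Section 10.3].

For $g(y)=\max(0,\max(e-y))$, put $r=(g(y)+g(y'))/2$. The two terms on the right are at most $\lfloor r\rfloor$ and $\lceil r\rceil$, respectively, so $g$ is $L^\natural$-convex. Linear functions and nonnegative combinations also satisfy the inequality. Hence $F_v$ is $L^\natural$-convex.

Its minimizers over $y\ge v$ lie in the box $v\le y\le(D+1)R$, since raising a price above all expert entries only increases $F_v$. Proposition 4 needs at most $\kappa/\lambda+1$ minimizations. This proves (A.1).

For Theorem 2(i), we have $\kappa=16$ and $n\le d^{O(\log d)}\log R$. For Theorem 2(ii), we have $\kappa^2=O(d^\varepsilon)$ and $n\le112d^2\Lambda$. Multiplying (A.1) by the total number of probes gives both time bounds. $\square$
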